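# Termination of coordinate descent for integer linear programs is undecidable in three variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blockwise coordinate descent is known to terminate on bounded integer linear programs with rational data. On an unbounded program it may stop or run forever, even if all its subproblems are bounded.

In this paper we show that no algorithm can tell these two cases apart. We construct one fixed, unbounded integer linear program with three variables for which it is undecidable whether coordinate descent terminates from a given starting solution. Every subproblem has a single variable and a unique optimal solution. The result holds for every order of the variables, and also for the continuous relaxation and for the ideal formulation.

For integer linear programs whose blocks form a partition, and for runs with unique subproblem optima, we determine all block sizes for which termination is decidable. This is the case exactly if there is one block, or if there are two blocks one of which is a single variable. For two variables, termination of such runs can be decided in polynomial time.

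## 1 Introduction and Literature

The behaviour of coordinate descent depends strongly on the number of blocks. In 1973, Powell [Pow73] gave a smooth nonconvex function of three variables on which the method cycles without approaching a stationary point. Grippo and Sciandrone [GS00] showed that this cannot happen for two blocks. For convex piecewise affine functions, Voráček and Werner [VW24] proved that a version of the method converges to a fixed point. Boche, Pohl and Poor [BPP25] showed that for general computable objective functions it may be impossible to stop the method with a guaranteed accuracy.

For integer programs, the method was analyzed systematically by Jäger and Schöbel [JS18]. They proved that for an integer linear program with rational data, the starting solution already reveals whether all later subproblems have optimal solutions [JS18, Corollary 3]. They also proved that the method terminates if the program is bounded [JS18, Corollary 7], and they pointed out that bounded subproblems do not make the program bounded. It is natural to ask whether the termination criterion can be completed to an exact test.

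Termination has been studied for many related systems. Iterated piecewise affine maps can simulate Turing machines in dimension two [KCG94], and their mortality is undecidable also over the integers [Ben13]. Asarin, Maler and Pnueli [AMP95] showed that reachability for flows with piecewise constant derivatives is decidable in dimension two and undecidable in dimension three. Recently, termination of integer loops with a convex transition relation was shown to be undecidable [KOW27, ZZG26]. The slacks of a linear program can be viewed as the marking of a Petri net whose transitions are the variables, and a prescribed firing order gives Petri nets the power of counter machines [Bur81]. Undecidability of coordinate descent with many variables is hence to be expected. None of these constructions applies to three variables, where the three directions of motion are given and only one convex polyhedron can be chosen.

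We show that three variables nevertheless suffice (Theorem 13). For runs with unique subproblem optima, two variables can be handled in polynomial time (Corollary 3), and we classify all block sizes of a partition (Corollary 15). Our construction starts from a cone on which coordinate descent behaves like the chaotic switched arrival system of Chase, Serrano and Ramadge [CSR93]. We add constraints that prescribe the map along finitely many trajectories, in the spirit of Franks' perturbation lemma [Fra71]. The simulated computation is a program of Conway [Con87]. The polyhedron is obtained by a limit argument, and we make no attempt to keep its description small.

## 2 Problem definition

We consider integer linear programs

$$(P)\qquad \min\{c^\top x : x\in F\cap\mathbb Z^n\},\qquad F=\{x\in\mathbb R^n: Ax\le b\},$$

with rational data, together with a partition $I_1,\dots,I_p$ of $\{1,\dots,n\}$ into nonempty blocks. In *subproblem $j$* the variables in $I_j$ are optimized while all others keep their current values. A feasible solution is *blockwise optimal* if no subproblem can improve it.

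**Algorithm BCD** [JS18]

**Input:** Problem P, blocks $I_1,\dots,I_p$, feasible solution $x^{(0)}$.

Set $x:=x^{(0)}$.

**Repeat** the following *round*: for $j=1,\dots,p$, replace $x_{I_j}$ by an optimal solution of subproblem $j$,

**until** a round has not improved the objective value.

Whether the algorithm terminates may depend on how ties are broken. The next definition removes this ambiguity.

**Definition 1.** An input of Algorithm BCD is a *regular instance* if every subproblem that occurs during the run has exactly one optimal solution.

On a regular instance, every change of the solution is a strict improvement, and the algorithm terminates if and only if it reaches a blockwise optimal solution. We say that termination is *decidable* for a class of regular instances if some algorithm answers correctly on all instances of the class.

## 3 Cases in which termination is decidable

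### 3.1 Two variables

In the plane, the algorithm cannot run past a blockwise optimal solution and then continue forever.

**Lemma 2.** *Let a regular instance with $n=p=2$ and $c_1,c_2<0$ be given. Algorithm BCD terminates if and only if there is a blockwise optimal solution $z\ge x^{(0)}$.*

*Proof.* The iterates are componentwise nondecreasing, so the condition is necessary.

Conversely, let $z$ be given. Then $z+e_1$ violates a constraint $a^\top x\le\beta$ with $a_1>0$, and $z+e_2$ violates a constraint $a'^\top x\le\beta'$ with $a'_2>0$. If $a_2>0$ or $a'_1>0$, there are only finitely many feasible solutions $x\ge x^{(0)}$, and the algorithm terminates.

Otherwise, every feasible solution with $x_2\le z_2$ satisfies
$$a_1x_1\le\beta-a_2z_2<a_1(z_1+1),$$
and hence $x_1\le z_1$. In the same way, $x_1\le z_1$ implies $x_2\le z_2$. By induction all iterates lie between $x^{(0)}$ and $z$, so the algorithm terminates. □

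**Corollary 3.** *For regular instances with $n=2$, termination can be decided in polynomial time.*

*Proof.* If $p=1$, the algorithm stops after at most two rounds. The same holds if $p=2$ and some $c_i=0$, since then $x_i$ never changes. Otherwise we change signs of variables so that $c_1,c_2<0$. For each choice of the two violated constraints in the proof of Lemma 2, the existence of $z$ is an integer feasibility problem in two variables. It is solvable in polynomial time [Len83]. □

### 3.2 One block and one further variable

We use two known results. First, every set definable in Presburger arithmetic is effectively semilinear [GS66]. Second, consider two integer linear programs that differ only in their right-hand sides $b',b''$ and both have optimal solutions. Then every optimal solution of the first lies within distance $L(\|b'-b''\|_\infty+1)$ of some optimal solution of the second, where $L$ depends only on the constraint matrix [CGST86].

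**Theorem 4.** *Termination is decidable for regular instances with two blocks one of which is a single variable.*

*Proof.* Let $y$ be the single variable and $x$ the other block. If the cost of $y$ is zero, then $y$ never changes and the algorithm terminates. So we may assume that this cost is negative.

Let $Z$ be the set of all $y\in\mathbb Z$ for which the $x$-subproblem has a unique optimal solution $x(y)$ and the $y$-subproblem for $x(y)$ has an optimal solution $h(y)$. Then $h(y)\ge y$. From the first $x$-subproblem on, the values of $y$ follow the recursion $y\mapsto h(y)$. The algorithm terminates if and only if they reach a fixed point.

The graph of $h$ is Presburger definable. We can hence compute $y_0$ and $M$ such that, above $y_0$, each residue class modulo $M$ is either disjoint from $Z$, or is contained in $Z$ with $h$ affine on it. Applying the sensitivity result to both subproblems gives
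$$|h(y)-h(y')|\le L'(|y-y'|+1)\quad\text{for all } y,y'\in Z$$
with some constant $L'$. Therefore all affine pieces have the same slope $\lambda$, and $\lambda\ge1$ because $h(y)\ge y$. If $\lambda>1$, we increase $y_0$ so that $h$ has no fixed point above $y_0$.

Now run the algorithm until it stops or $y>y_0$. In the latter case it never stops if $\lambda>1$. If $\lambda=1$, then $h(y)-y$ depends only on $y \bmod M$. The next $M$ applications of $h$ either meet a fixed point, or repeat a residue and thereby show that no fixed point is ever met. □

## 4 A machine with two registers

A FRACTRAN program is a finite list of positive fractions. It repeatedly multiplies a positive integer $v$ by the first fraction for which the product is an integer, and halts if there is none. Conway [Con87] gave a universal program. In particular, there is a fixed program for which the set of halting starting values is undecidable.

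Write the fractions of this program in lowest terms and let $M$ be the product of their denominators. The fraction to be applied depends only on the residue $r\in\{1,\dots,M\}$ of $v$ modulo $M$. Multiplying all fractions by a prime larger than $M$ does not affect which fractions are applied. We hence obtain a set $H\subseteq\{1,\dots,M\}$ and integers $\alpha_r>M$ for $r\notin H$ such that halting is undecidable for the integer iteration

$$\text{halt if } r\in H,\qquad\text{otherwise } v\mapsto \alpha_r v/M. \tag{1}$$

We now split (1) into steps that coordinate descent can perform. The set of *states* is
$$Q=\{(r,12M):1\le r\le M\}\ \cup\ \{(r,k): r\notin H,\ 12M<k<12\alpha_r\},$$
and there is an additional state *halt*. Let $q_0=(1,12M)$, $\kappa(r,k)=k$ and $\kappa(\mathrm{halt})=0$.

The permutation $\sigma$ of $Q$ maps $(r,12M)$ to $(r+1,12M)$, with $r$ taken cyclically, and fixes all other states. Furthermore, let
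$$\tau(r,k)=\begin{cases}\mathrm{halt}&\text{if } r\in H,\\ (r,k+1)&\text{if } r\notin H \text{ and } k+1<12\alpha_r,\\ q_0&\text{otherwise.}\end{cases}$$

A *configuration* is a triple $\gamma=(q,\mu,\nu)$ with integers $\mu\ge\nu\ge0$. For $q\in Q$ the machine performs
$$\begin{aligned}&\text{a loop step}&(q,\mu,\nu)&\to(\sigma q,\ \mu+1,\ \nu+1+\kappa(q))&&\text{if }\mu>\nu,\\ &\text{an exit step}&(q,\mu,\nu)&\to(\tau q,\ \mu+1,\ \kappa(\tau q))&&\text{if }\mu=\nu.\end{aligned}$$
Let $\gamma_v=(q_0,12Mv,12M)$. From now on we only consider configurations that occur in a run from some $\gamma_v$, $v\ge1$.

**Lemma 5.** *The run from $\gamma_v$ is well defined, and it reaches the state halt if and only if (1) halts on $v$.*

*Proof.* Consider a configuration $(q,kv,k)$ with $k=\kappa(q)$. Each loop step decreases $\mu-\nu$ by $k$. So there are $v-1$ loop steps and then an exit step, which leads to
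$$(q',(k+1)v,\kappa(q'))\quad\text{with } q'=\tau\sigma^{v-1}q.$$
For $q=q_0$ we have $\sigma^{v-1}q_0=(r,12M)$, where $r$ is the residue of $v$. If $r\in H$, the machine halts. Otherwise it passes through $((r,k),kv,k)$ for $k=12M+1,\dots,12\alpha_r-1$, and arrives at $(q_0,12\alpha_rv,12M)=\gamma_{\alpha_rv/M}$. □

## 5 Coordinate descent in three variables

In this section the blocks are $\{1\},\{2\},\{3\}$. We write $|x|:=x_1+x_2+x_3$, and the objective is to minimize $-|x|$. Each iteration hence increases one variable as far as possible.

### 5.1 Staircases

**Definition 6.** An affine constraint $g(x)\ge0$ has *type $i$* if the coefficient of $x_i$ is positive and the other two coefficients are negative.

A *staircase* in $F$ is a sequence of points $x^0,x^1,\dots$ of $F$ with labels $i_0,i_1,\dots$ such that consecutive labels differ, a constraint of type $i_t$ is active at $x^t$, and $x^{t+1}-x^t$ is a nonnegative multiple of $e_{i_t}$.

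**Lemma 7.** *Let $x^t,x^{t+1}$ be consecutive points of a staircase. At $x^t$, the continuous subproblem $i_t$ leads to $x^{t+1}$, and the other two subproblems leave $x^t$ unchanged. If both points are integer, the same holds for the integer subproblems.*

*Proof.* The active constraint at $x^t$ forbids increasing $x_i$ for $i\ne i_t$. The active constraint at $x^{t+1}$ forbids increasing $x_{i_t}$ beyond $x^{t+1}_{i_t}$. □

Algorithm BCD thus follows a staircase whatever the order of the variables is. In particular, it does not terminate on an unbounded staircase.

Our basic constraints are $s_i(x):=4x_i-|x|\ge0$ for $i=1,2,3$. The constraint $s_i$ has type $i$. Together they define a cone $F_0\subseteq\mathbb R^3_{\ge0}$. Every nonzero point of $F_0$ at which two of them are active is blockwise optimal.

**Example 8.** Let $F=F_0$. If the three slacks are $0,a,a'$ with $0<a\le a'$, then the variable with slack zero increases by $a$, and the slacks become $3a,0,a'-a$.

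From $(5,6,9)$ the algorithm moves to $(9,6,9)$ and stops at $(9,18,9)$. From $(3,4,5)$ it moves to $(7,4,5)$, which has slacks $12,0,4$. From then on, exactly one of the two positive slacks is divisible by 3. They never become equal, so the algorithm does not terminate. Since $(4,4,8)\ge(3,4,5)$ is blockwise optimal, Lemma 2 does not extend to three variables.

### 5.2 Staircases in the basic cone

We describe the plane $s_1=0$ by $\hat u:=\big(\tfrac{u_1+u_2}3,u_1,u_2\big)$ for $u\in\mathbb R^2$. Let
$$C=\operatorname{cone}\{(1,2),(2,1)\},\qquad D=\operatorname{cone}\{(1,1,2),(1,2,1),(3,2,3),(3,3,2)\}.$$
Then $D\subseteq F_0$, and $\hat u\in D$ for $u\in C$. Furthermore, let
$$X=\frac19\begin{pmatrix}1&4\\0&9\end{pmatrix},\qquad Y=\frac19\begin{pmatrix}9&0\\4&1\end{pmatrix}.$$
Both matrices map $C$ into itself and have determinant $1/9$. A *word* is a product of factors $X$ and $Y$, and its *length* is the number of factors.

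**Lemma 9.** *Let $V$ be a word and $u\in C$. There is a staircase in $F_0$ from $\widehat{Vu}$ to $\hat u$ whose first and last labels are 1. Its points lie in $D$ and are rational linear functions of $u$.*

*Proof.* By concatenation, and by the symmetry between $x_2$ and $x_3$, it suffices to treat $V=X$. Take the points
$$\widehat{Xu},\qquad \Big(\frac{u_1+u_2}3,\frac{u_1+4u_2}9,u_2\Big),\qquad \hat u$$
with labels $1,2,1$. For $u=(1,2)$ all three points equal $(1,1,2)$. For $u=(2,1)$ they are $\frac19(5,6,9)$, $\frac19(9,6,9)$ and $\frac19(9,18,9)$. The claim holds in these two cases, and extends to $C$ by linearity. □

The next lemma joins a given endpoint to an almost prescribed starting point, by a word whose determinant is prescribed exactly. Let $w=(2+\sqrt{13},\,9)$, which lies in the interior of $C$.

**Lemma 10.** *Let $o$ be a positive multiple of $Y^jw$ for some $j\ge1$, let $\kappa\ge12$ be an integer, and let $u_\beta\to u\in C\setminus\{0\}$ for $\beta\to\infty$. Write $B=9^\beta$. For all large integers $\beta$ there is a word $V_\beta$ such that*

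*(i) $\det V_\beta=81\,B^{-\kappa-2}$,*

*(ii) $B\,V_\beta u_\beta\to o$,*

*(iii) the second row of $B^{-\kappa-1}V_\beta^{-1}$ tends to zero.*

*Proof.* The matrices
$$S=XY=\frac1{81}\begin{pmatrix}25&4\\36&9\end{pmatrix},\qquad T=X^2Y=\frac1{729}\begin{pmatrix}169&40\\324&81\end{pmatrix}$$
are positive. Their Perron roots are $\rho_1=(17+4\sqrt{13})/81$ and $\rho_2=(125+28\sqrt{19})/729$, both smaller than $1/2$. A Perron vector of $S$ is $w$.

If $\rho_1^i=\rho_2^k$ for some $i,k\ge1$, this number would lie in $\mathbb Q(\sqrt{13})\cap\mathbb Q(\sqrt{19})=\mathbb Q$. It would then equal its conjugate $((17-4\sqrt{13})/81)^i$, which is smaller. Hence $\log\rho_1/\log\rho_2$ is irrational.

We take $V_\beta=Y^jS^iT^kX^l$. The matrices $\rho_1^{-i}S^i$ and $\rho_2^{-k}T^k$ converge to positive matrices of rank one, and $X^l\to\left(\begin{smallmatrix}0&1/2\\0&1\end{smallmatrix}\right)$. So there is a number $a>0$ such that
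$$\rho_1^{-i}\rho_2^{-k}\,V_\beta u_\beta\to a\,o\quad\text{whenever } i,k,l,\beta\to\infty .$$

Fix any $N$. By the irrationality just shown, finitely many of the numbers $k\log(1/\rho_2)$ with $k\ge N$ are as dense as we wish modulo $\log(1/\rho_1)$. The gaps of the set $\{i\log(1/\rho_1)+k\log(1/\rho_2): i,k\ge N\}$ therefore tend to zero at infinity. Consequently we can choose $i,k\to\infty$, depending on $\beta$, such that $B\rho_1^i\rho_2^k\to1/a$.

Since $\rho_1,\rho_2<1/2$, we have $i+k\le\beta\log_29+O(1)$. For large $\beta$, the prefix $Y^jS^iT^k$ thus has length $j+2i+3k\le10\beta$. Choose $l$ such that the total length is $(\kappa+2)\beta-2$. Then $l\to\infty$, and (i) and (ii) follow.

The second row of $X^{-l}$ is $(0,1)$, so $V_\beta^{-1}$ has the same second row as the inverse of the prefix. Both $X^{-1}$ and $Y^{-1}$ have row-sum norm 13. The entries of this row are hence bounded in absolute value by $13^{10\beta}\le B^{12}$, which proves (iii). □

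### 5.3 Switches

The staircases of Lemma 9 use only the part $D$ of $F_0$. Outside $D$ there is room for further constraints. We use them to build any number of *switches*, i.e., short staircases whose maps can be adjusted independently of each other.

**Lemma 11.** *Let $m\ge1$. For $j=1,\dots,m$ there are*

- *a real $2\times2$ matrix $G_j$ with $\det G_j=81$, and a neighbourhood $\mathcal N_j$ of $G_j$,*
- *a vector $z_j=(r_j,1)$ such that $G_jz_j$ is a positive multiple of $Y^jw$, where $r_1<\dots<r_m$,*
- *an open cone $U_j$ with $z_j\in U_j\subseteq C$,*

*with the following property. Let $\Gamma_1,\dots,\Gamma_m$ be rational affine maps with linear parts in $\mathcal N_1,\dots,\mathcal N_m$. Then there are a number $R$ and a rational polyhedron $F$, described by $s_1,s_2,s_3\ge0$ and $2m$ further constraints of types 2 and 3, such that*

*(i) $F$ contains all $x\in D$ with $|x|\ge R$,*

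*(ii) for each $j$ and each $u\in U_j$ with $|\hat u|\ge R$, there is a staircase in $F$ from $\hat u$ to $\widehat{\Gamma_ju}$ with labels $1,2,3,2,1$, whose points are rational affine functions of $u$.*

*Proof.* *Step 1: The constraints belonging to a map.* Let $\Gamma$ be an invertible affine map of $\mathbb R^2$, and write
$$\Gamma u=(4\xi-3\eta,\ 3\eta-\xi).$$
This defines affine functions $\xi(u)$ and $\eta(u)$. Conversely, it defines $u$ as an affine function $u(\xi,\eta)$. Consider the points
$$x^0=\hat u,\quad x^1=(\xi,u_1,u_2),\quad x^2=(\xi,\eta,u_2),\quad x^3=(\xi,\eta,3\eta-\xi),\quad x^4=\widehat{\Gamma u}. \tag{2}$$
The first coordinate of $x^4$ is $\xi$, so the four steps are parallel to $e_1,e_2,e_3,e_2$. Define
$$\varphi_\Gamma(x)=\xi(x_2,x_3)-x_1,\qquad \psi_\Gamma(x)=3x_3-3u_2(x_1,x_2).$$
The functions $s_1,\varphi_\Gamma,\psi_\Gamma,s_2,s_1$ vanish at $x^0,\dots,x^4$, respectively.

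If $u,\Gamma u\in C$, then $x^0,x^3,x^4\in D$. Indeed, $x^3$ is the middle point in the proof of Lemma 9, applied to $\Gamma u$.

*Step 2: The unperturbed map.* Let $G$ be the linear map given by $\xi=3u_1-u_2$ and $\eta=3u_2-\xi$. Then $\varphi_G=s_2$ and $\psi_G=s_3$.

The ratio of the first to the second entry of $Y^jw$ lies in $(1/2,2)$ and increases strictly with $j$. So $Y^jw$ has a positive multiple $o_j=(4-3\eta_j,\,3\eta_j-1)$, where $1>\eta_1>\dots>\eta_m>2/3$. For $u=G^{-1}o_j$ we obtain
$$\xi=1,\qquad \eta=\eta_j,\qquad u=\Big(\frac{4+\eta}9,\frac{1+\eta}3\Big).$$
The ratios $\bar r_j=u_1/u_2$ lie in $(5/6,14/15)$ and increase strictly with $j$. The four step lengths in (2) are
$$\frac{20-4\eta}{27},\qquad\frac{8\eta-4}9,\qquad\frac{8\eta-4}3,\qquad4-4\eta,$$
and the inactive slacks at $x^1$ and $x^2$ are
$$s_1(x^1)=\frac{20-4\eta}9,\quad s_3(x^1)=\frac{8\eta-4}9,\quad s_1(x^2)=\frac{8-4\eta}3,\quad s_2(x^2)=\frac{8\eta-4}3 .$$
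All these numbers are positive.

*Step 3: Separate constraints for each $j$.* Choose numbers
$$\tfrac23<\delta_1<\bar r_1<\delta_2<\dots<\delta_m<\bar r_m,\qquad 1>\theta_1>\eta_1>\theta_2>\dots>\theta_m>\eta_m,$$
and let
$$f_j(x)=\sum_{i\le j}(x_2-\delta_ix_3),\qquad g_j(x)=\sum_{i\le j}(\theta_ix_1-x_2),\qquad f_0=g_0=0.$$
At the points belonging to $o_j$ in Step 2, the $i$-th summand is positive for $i\le j$ and negative for $i>j$. Hence
$$f_j(x^1)>f_i(x^1)\quad\text{and}\quad g_j(x^2)>g_i(x^2)\qquad\text{for all } i\in\{0,\dots,m\}\setminus\{j\}. \tag{3}$$

For small $\varepsilon>0$, let $G_j$ be the linear map for which $\xi$ and $\eta$ are determined by
$$(s_2-3\varepsilon f_j)(\xi,u_1,u_2)=0,\qquad (s_3-\varepsilon g_j)(\xi,\eta,u_2)=0 .$$
Its constraints are $\varphi_j=s_2-3\varepsilon f_j$ and $\psi_j=s_3-\varepsilon g_j$. The three maps
$$u\mapsto(\xi,u_2),\qquad(\xi,u_2)\mapsto(\xi,\eta),\qquad(\xi,\eta)\mapsto G_ju$$
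have determinants $3(1-\varepsilon j)$, $3/(1-\varepsilon j)$ and $9$. So $\det G_j=81$.

Let $z_j=(r_j,1)$ be proportional to $G_j^{-1}o_j$. For $\varepsilon\to0$ we have $G_j\to G$, and the points (2) for $u=G_j^{-1}o_j$ converge to those of Step 2. For small $\varepsilon$ we thus have $r_1<\dots<r_m$. We claim that the following also hold for every $j$ and $u=z_j$.

(a) $u$ and $G_ju$ lie in the interior of $C$, and the four step lengths in (2) are positive.

(b) $\varphi_j$ has type 2 and $\psi_j$ has type 3.

(c) $\varphi_j$ and $\psi_j$ are positive on the four generators of $D$.

(d) All $2m+3$ constraint functions except $\varphi_j$ are positive at $x^1$, and all except $\psi_j$ are positive at $x^2$.

Statements (a) and (b) follow by continuity.

For (c), we have $s_2>0$ at $(1,2,1)$ and $(3,3,2)$, while $s_2=0$ and $f_j<0$ at $(1,1,2)$ and $(3,2,3)$. Likewise, $s_3>0$ at $(1,1,2)$ and $(3,2,3)$, while $s_3=0$ and $g_j<0$ at the other two generators.

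For (d), consider $x^1$. The functions $s_1$, $s_3$ and all $\psi_i$ are positive there by continuity. Put $\varphi_0=s_2$. Since $\varphi_j(x^1)=0$, we get
$$\varphi_i(x^1)=3\varepsilon\,(f_j-f_i)(x^1)>0\qquad\text{for } i\in\{0,\dots,m\}\setminus\{j\}$$
by (3) and continuity. The argument for $x^2$ is the same, using the $g_i$. We now fix $\varepsilon$.

*Step 4: Adjusting the maps.* Statements (a)–(d) are finitely many strict inequalities that depend continuously on $G_1,\dots,G_m$ and $u$. They remain true when the matrices vary independently in small compact neighbourhoods $\mathcal N_j$ of invertible matrices, and $u$ varies in a small closed disc around $z_j$. Let $U_j$ consist of the positive multiples of the interior points of this disc.

Now let $\Gamma_1,\dots,\Gamma_m$ be as in the lemma, and put
$$F=\{x\in F_0:\ \varphi_{\Gamma_j}(x)\ge0,\ \psi_{\Gamma_j}(x)\ge0\ \text{ for } j=1,\dots,m\}.$$
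Passing from the linear parts to the affine maps does not change the types. It changes each quantity in (a), (c) and (d) only by a constant. By compactness and homogeneity, the linear part of each such quantity is at least a positive constant times $|\hat u|$ on $U_j$, respectively times $|x|$ on $D$.

For large $R$ this gives (i), and it gives (a) and (d) for all $u\in U_j$ with $|\hat u|\ge R$. Then $x^1,x^2\in F$ by (d), and $x^0,x^3,x^4\in F$ by Step 1 and (i). So (2) is the required staircase. □

### 5.4 Simulation of the machine

We apply Lemma 11 with $m=2|Q|$ and give each state $q\in Q$ two indices $j<j'$ of its own. The first is used for loop steps, and we denote its data by $G_q,\mathcal N_q,U_q$. The second is used for exit steps, with data $G'_q,\mathcal N'_q,U'_q$.

A step of the machine is carried out by a switch followed by a word. The two registers are stored in the exponents of two components of a point.

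**Lemma 12.** *There are an integer $B\ge9$ and rational vectors $d_q,h_q$, with $d_{\mathrm{halt}}=(1,2)$ and $h_{\mathrm{halt}}=0$, and for each $q\in Q$ there are words $V_q,V'_q$ and rational affine maps $\Gamma_q,\Gamma'_q$ with linear parts in $\mathcal N_q,\mathcal N'_q$, such that the encoding*
$$E(q,\mu,\nu):=B^\mu d_q+B^\nu h_q$$
*has the following properties.*

*(i) For a loop step $\gamma\to\gamma'$ from state $q$, we have $E(\gamma)\in U_q$ and $\Gamma_qE(\gamma)=V_qE(\gamma')$.*

*(ii) For an exit step $\gamma\to\gamma'$ from state $q$, we have $E(\gamma)\in U'_q$ and $\Gamma'_qE(\gamma)=V'_qE(\gamma')$.*

*(iii) $E(\gamma)\in C$ for all configurations, and $|\widehat{E(\gamma)}|\to\infty$ as $\mu\to\infty$.*

*Proof.* For a state $q$ with indices $j<j'$, let $\lambda_q=(r_{j'}-r_j)^{-1/2}$ and
$$\bar d_q=\lambda_qz_j,\qquad\bar h_q=(1/\lambda_q,\,0).$$
Then $\bar d_q+\bar h_q=\lambda_qz_{j'}$ and $\det(\bar h_q,\bar d_q)=1$. Put $\bar d_{\mathrm{halt}}=d_{\mathrm{halt}}$.

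We construct all objects for every large $\beta$, with $B=9^\beta$, and fix $\beta$ at the end. All limits refer to $\beta\to\infty$. First choose rational vectors $d_q\to\bar d_q$ and $y_q\to G_q\bar h_q$ for $q\in Q$.

*Loop steps.* Let $\kappa=\kappa(q)$. Lemma 10 gives words $V_q$ with
$$BV_qd_{\sigma q}\to G_q\bar d_q .$$
Define
$$h_{\sigma q}:=B^{-\kappa-1}V_q^{-1}y_q .$$
Since $\sigma$ is a permutation, this defines exactly one rational vector for each state in $Q$. Its second entry tends to zero by Lemma 10(iii). By Lemma 10(i),
$$\det(h_{\sigma q},d_{\sigma q})=\frac1{81}\det(y_q,\,BV_qd_{\sigma q})\ \to\ \frac{\det G_q}{81}\det(\bar h_q,\bar d_q)=1 .$$
Together with $d_{\sigma q}\to\bar d_{\sigma q}$, this shows that the first entry of $h_{\sigma q}$ tends to $1/\lambda_{\sigma q}$. Hence $h_q\to\bar h_q$ for all $q\in Q$.

Let $\Gamma_q$ be the linear map with
$$\Gamma_qd_q=BV_qd_{\sigma q},\qquad \Gamma_qh_q=y_q=B^{\kappa+1}V_qh_{\sigma q}.$$
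It is rational, it converges to $G_q$, and it satisfies the equation in (i).

*Exit steps.* Lemma 10 with $\kappa=12$ gives words $V'_q$ with
$$BV'_qd_{\tau q}\to G'_q(\bar d_q+\bar h_q).$$
Choose rational matrices $L_q\to G'_q$ with $L_q(d_q+h_q)=BV'_qd_{\tau q}$. To do so, prescribe in addition $L_qd_q$ as a rational vector tending to $G'_q\bar d_q$. Then
$$\Gamma'_qu:=L_qu+B^{\kappa(\tau q)}V'_qh_{\tau q}$$
satisfies the equation in (ii).

Finally, fix $\beta$ so large that for all $q\in Q$ we have $\Gamma_q\in\mathcal N_q$, $L_q\in\mathcal N'_q$, $d_q+h_q\in U'_q$, and $d_q+\delta h_q\in U_q$ for all $0\le\delta\le1/B$. Since $E(q,\mu,\nu)=B^\mu(d_q+B^{\nu-\mu}h_q)$, this gives the memberships in (i) and (ii). It also shows that $B^{-\mu}E(\gamma)$ stays in a compact subset of $C\setminus\{0\}$, which gives (iii). □

We can now prove our main result.

**Theorem 13.** *There is a rational polyhedron $F\subseteq\mathbb R^3_{\ge0}$ such that the following hold for the unbounded program*
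$$\min\{-x_1-x_2-x_3:\ x\in F\cap\mathbb Z^3\}$$
*with the blocks $\{1\},\{2\},\{3\}$ in any order.*

*(i) At every feasible solution, each subproblem has a unique optimal solution.*

*(ii) The set of feasible starting solutions from which Algorithm BCD terminates is undecidable.*

*Proof.* Let $F$ and $R$ be given by Lemma 11 for the maps of Lemma 12. Since $F\subseteq F_0$, each variable is bounded above when the other two are fixed. This proves (i). The program is unbounded by Lemma 11(i).

By Lemma 12(iii) there is a $v_0$ such that $|\widehat{E(\gamma_v)}|\ge R$ for all $v\ge v_0$. Halting from $\gamma_v$ remains undecidable for $v\ge v_0$, since only finitely many values are excluded.

Consider a step $\gamma\to\gamma'$ of the machine with $|\widehat{E(\gamma)}|\ge R$, and let $V$ be its word from Lemma 12. Lemma 11(ii) gives a staircase in $F$ from $\widehat{E(\gamma)}$ to $\widehat{VE(\gamma')}$. Lemma 9 continues it inside $D$ to $\widehat{E(\gamma')}$. As $|x|$ never decreases along a staircase, the continuation lies in $F$ by Lemma 11(i), and $|\widehat{E(\gamma')}|\ge R$. By induction, the run of the machine from $\gamma_v$, $v\ge v_0$, yields one staircase in $F$.

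There are finitely many switches and words. So every point of these staircases is the value of one of finitely many rational affine functions at an integer pair $(B^\mu,B^\nu)$. Let $\Lambda$ be a common denominator of the coefficients of these functions, and replace $F$ by $\Lambda F$. The scaled staircases consist of integer points. By Lemma 7, Algorithm BCD follows them when it is started at
$$x_v:=\Lambda\,\widehat{E(\gamma_v)} .$$

If the machine halts, the staircase ends at a point $\Lambda B^\mu(1,1,2)$. Both $s_1$ and $s_2$ are active there, so the algorithm terminates. If the machine does not halt, the staircase is unbounded by Lemma 12(iii), and the algorithm does not terminate.

The vector $x_v$ is computable from $v$, because it involves only fixed rational constants. Statement (ii) now follows from Lemma 5. □

Note that along these staircases at most one variable can be improved at any time. Greedy or random selection of the variables hence leads through the same points, as long as every improvable variable is eventually selected.

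## 6 Two blocks and the classification of block sizes

After Theorems 4 and 13, the remaining case is that of two blocks with at least two variables each. It is easier, because each block can use a variable without cost to pass information to the other.

**Theorem 14.** *There is an integer linear program with two blocks of two variables each for which termination of Algorithm BCD is undecidable on regular instances. Only the starting solution varies.*

*Proof.* The blocks are $x=(x_1,x_2)$ and $y=(y_1,y_2)$, and we minimize $-x_1-y_1$. Number the states in $Q$ by $1,\dots,|Q|$ and let $m=2|Q|+1$. We encode $(q,\mu,\nu)$ by $x=(3^\mu,\ 2q\,3^\mu+3^\nu)$, and a halting configuration by $x=(3^\mu,3^\mu)$. Consider the sectors
$$S_j=\{x:\ x_1\ge1,\ j\le x_2/x_1\le j+\tfrac13\},\qquad j=1,\dots,m .$$
Halting configurations lie in $S_1$. Configurations in state $q$ lie in $S_{2q}$ before a loop step and in $S_{2q+1}$ before an exit step. The steps of the machine are given by the affine maps
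$$A_{2q}x=\big(3x_1,\ 6\sigma(q)x_1+3^{\kappa(q)+1}(x_2-2qx_1)\big),\qquad A_{2q+1}x=\big(3x_1,\ 6\tau(q)x_1+3^{\kappa(\tau q)}\big),$$
except that $A_{2q+1}x=(3x_1,3x_1)$ if $\tau q=\mathrm{halt}$. Let $A_1$ be the identity. Then $(A_jx)_1=\lambda_jx_1$, with $\lambda_1=1$ and $\lambda_j=3$ for $j>1$.

Put $K=2(m+1)^2$ and $\ell_i(x)=(K+i^2)x_1-2ix_2$ for $i=1,\dots,m$. From $\ell_i(1,\theta)=K-\theta^2+(\theta-i)^2$ we obtain, for $x\in S_j$ and $i\ne j$,
$$\tfrac K2x_1\le\ell_j(x)\le Kx_1,\qquad \ell_i(x)\ge\ell_j(x)+\tfrac13x_1 . \tag{4}$$
The function $\min_i\ell_i(1,\theta)$ is strictly decreasing in $\theta$. So the compact intervals $J_j=\{\lambda_jx_1/\ell_j(x):x\in S_j\}$ are disjoint and increase with $j$. Choose rational numbers $\delta_1<J_1<\delta_2<\dots<\delta_m<J_m$, and let
$$\ell'_j(x_1,y_1)=\sum_{i\le j}(x_1-\delta_iy_1),\qquad \Phi_jx=\big(\ell_j(x),\ \ell'_j(\lambda_jx_1,\ell_j(x))\big).$$
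The linear map $\Phi_j$ is invertible, since $\Phi_jx$ determines first $x_1$ and then $x_2$. For a small rational $\varepsilon>0$ we impose, for $i=1,\dots,m$, the polyhedral constraints
$$y_1+\varepsilon\,\big|y_2-(\Phi_ix)_2\big|\le\ell_i(x), \tag{5}$$
$$\ell'_i(x_1,y_1)+\varepsilon\,\big|x_2-(A_i\Phi_i^{-1}y)_2\big|\le y_2 . \tag{6}$$

Let $x\in S_j$ encode a configuration, and let $y=\Phi_jx$ and $x'=A_jx$. We show that $(x,y)$ and $(x',y)$ are feasible. For $i=j$, constraint (5) at $(x,y)$ and constraint (6) at $(x',y)$ hold with equality, and their $\varepsilon$-terms vanish. In the remaining cases, the slack without the $\varepsilon$-term is at least a fixed positive multiple of $x_1$:

- For (5) at $(x,y)$ with $i\ne j$, this follows from (4).
- For (6) at $(x',y)$ with $i\ne j$, it follows from $x'_1/y_1\in J_j$, the choice of the $\delta_i$, and $y_1\ge Kx_1/2$.
- For (5) at $(x',y)$ with $j>1$, note that $x'$ also lies in a sector. So (4) gives $\ell_i(x')\ge\frac32Kx_1\ge y_1+\frac K2x_1$.
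- For (6) at $(x,y)$ with $j>1$, we have $\ell'_i(x_1,y_1)=\ell'_i(x'_1,y_1)-2ix_1\le y_2-2x_1$.

For $j=1$ the two points coincide, so the first two cases cover everything. All absolute values are bounded by a fixed multiple of $x_1$. Hence one $\varepsilon$ works for all configurations.

By (5) with $i=j$, the vector $y$ is the unique optimal solution of the $y$-subproblem for $x$. By (6) with $i=j$, the vector $x'$ is the unique optimal solution of the $x$-subproblem for $y$. Scaling by a common denominator makes all these points integer.

Start Algorithm BCD at the scaled point $(x,\Phi_jx)$, where $x\in S_j$ encodes $\gamma_v$. The instance is regular, and the algorithm follows the machine. It triples $x_1$ in every step of the machine and stops exactly when a halting configuration is reached. The claim follows from Lemma 5. □

**Corollary 15.** *Fix the block sizes $n_1,\dots,n_p\ge1$. Termination of Algorithm BCD on regular instances of integer linear programs with these block sizes is decidable if and only if $p=1$, or $p=2$ and $\min\{n_1,n_2\}=1$.*

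*Proof.* For $p=1$ the algorithm always terminates, and the second case is Theorem 4. In all other cases, take the program of Theorem 13 or Theorem 14 and add variables that are fixed to zero. □

## 7 Relation to the continuous relaxation and to bounded programs

In this section, $F$ and the starting solutions $x_v$, $v\ge v_0$, are those from the proof of Theorem 13. In general, Algorithm BCD may behave differently on a program and on its relaxation [JS18, Example 25]. For our instances it does not.

**Corollary 16.** *Theorem 13(ii) remains true, for integer starting solutions, if integrality is dropped for some or all variables. It also remains true if, in addition, $F$ is replaced by $\operatorname{conv}(F\cap\mathbb Z^3)$.*

*Proof.* By Lemma 7, every iterate of the run from $x_v$ is the unique optimal solution of the continuous subproblem over $F$. It is also integer. So it is the unique optimal solution over every set between $F\cap\mathbb Z^3$ and $F$, and the run does not change. □

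The terminating runs cannot be bounded in advance either.

**Corollary 17.** *For the program of Theorem 13, no computable function of the starting solution bounds the number of rounds of all terminating runs. The same holds for the value $|x|$ of the solution they return.*

*Proof.* A computable bound on the number of rounds would decide termination. Every round except the last increases $|x|$ by at least one, so a bound on the returned value would give a bound on the number of rounds. □

One may enforce termination by adding an artificial bound. Jäger and Schöbel [JS18, Section 7] ask for problem classes in which the gap between the solution of Algorithm BCD and the optimum can be bounded. The next result shows that such classes cannot always be recognized. Let $P_N$ be the program of Theorem 13 with the additional constraint $|x|\le N$. Its relaxation is a polytope in $\mathbb R^3$.

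**Corollary 18.** *For every starting solution $x_v$, exactly one of the following holds, and it is undecidable which.*

*(i) For every integer $N\ge|x_v|$, Algorithm BCD returns a globally optimal solution of $P_N$.*

*(ii) For all large $N$, Algorithm BCD returns the same solution $x^*$. The optimal value of $P_N$ tends to $-\infty$, and for large $N$ some feasible solution is strictly better than $x^*$ in all three blocks.*

*Proof.* If the machine does not halt, the algorithm follows the unbounded staircase until a step is cut off by the new constraint. It then stops at an integer point with $|x|=N$, which is optimal.

If the machine halts, the algorithm returns $x^*=\Lambda B^\mu(1,1,2)$ for all $N\ge|x^*|$. By Lemma 11(i), the point $kx^*$ lies in $F$ for every integer $k\ge1$. This gives (ii). Undecidability follows from Lemma 5. □

## 8 Conclusion and further research

We have shown that the termination criterion for bounded integer linear programs cannot be extended to an exact algorithmic test. This already fails for one fixed program in three variables, and it is caused neither by ties, nor by the order of the variables, nor by integrality. For partitions and regular instances, Corollary 15 gives the precise boundary in terms of the block sizes.

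Several questions remain open. Our polyhedron has $4|Q|+3$ constraints, and it would be interesting to know how few suffice. Already for rational cones with three facets, such as the one in Example 8, we do not know whether termination is decidable. Corollary 15 does not treat overlapping blocks. Finally, the iterates of our simulation grow exponentially. It therefore does not settle how hard it is to compute the output of Algorithm BCD on a three-dimensional polytope given as input.

## References

[AMP95] E. Asarin, O. Maler, and A. Pnueli. Reachability analysis of dynamical systems having piecewise-constant derivatives. *Theoretical Computer Science*, 138:35–65, 1995.

[Ben13] A. M. Ben-Amram. Mortality of iterated piecewise affine functions over the integers: Decidability and complexity. In *STACS 2013*, pages 514–525, 2013.

[BPP25] H. Boche, V. Pohl, and H. V. Poor. Iterative optimization of multidimensional functions on Turing machines under performance guarantees. arXiv:2501.13038, 2025.

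[Bur81] H.-D. Burkhard. Ordered firing in Petri nets. *Elektronische Informationsverarbeitung und Kybernetik*, 17:71–86, 1981.

[CGST86] W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos. Sensitivity theorems in integer linear programming. *Mathematical Programming*, 34:251–264, 1986.

[Con87] J. H. Conway. FRACTRAN: A simple universal programming language for arithmetic. In *Open Problems in Communication and Computation*, pages 4–26. Springer, 1987.

[CSR93] C. Chase, J. Serrano, and P. J. Ramadge. Periodicity and chaos from switched flow systems: Contrasting examples of discretely controlled continuous systems. *IEEE Transactions on Automatic Control*, 38:70–83, 1993.

[Fra71] J. Franks. Necessary conditions for stability of diffeomorphisms. *Transactions of the American Mathematical Society*, 158:301–308, 1971.

[GS66] S. Ginsburg and E. H. Spanier. Semigroups, Presburger formulas, and languages. *Pacific Journal of Mathematics*, 16:285–296, 1966.

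[GS00] L. Grippo and M. Sciandrone. On the convergence of the block nonlinear Gauss–Seidel method under convex constraints. *Operations Research Letters*, 26:127–136, 2000.

[JS18] S. Jäger and A. Schöbel. The blockwise coordinate descent method for integer programs. Preprint 2018-15, Institut für Numerische und Angewandte Mathematik, Universität Göttingen, 2018. Journal version in *Mathematical Methods of Operations Research*, 2020. Numbers of statements refer to the preprint.

[KCG94] P. Koiran, M. Cosnard, and M. Garzon. Computability with low-dimensional dynamical systems. *Theoretical Computer Science*, 132:113–128, 1994.

[KOW27] T. Karimov, J. Ouaknine, and J. Worrell. Termination is undecidable for linear constraint loops over the integers. arXiv:2612.41275, 2027.

[Len83] H. W. Lenstra, Jr. Integer programming with a fixed number of variables. *Mathematics of Operations Research*, 8:538–548, 1983.

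[Pow73] M. J. D. Powell. On search directions for minimization algorithms. *Mathematical Programming*, 4:193–201, 1973.

[VW24] V. Voráček and T. Werner. Convergence of some convex message passing algorithms to a fixed point. In *Proceedings of ICML 2024*, PMLR 235, pages 49688–49697, 2024.

[ZZG26] Y. Zhao, T. Zhao, and T. Gan. On the termination of linear constraint loops. arXiv:2612.20477, 2026.
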